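\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\newcommand{\KL}{D_{\mathrm{KL}}}\newcommand{\E}{\mathbb{E}}\newcommand{\F}{\mathbb{F}}\newcommand{\bM}{\mathbf{M}}\newcommand{\err}{\operatorname{err}}\newcommand{\poly}{\operatorname{poly}}
\title{Self-Correction of Approximate Universal Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A predictor within KL divergence $\eta$ of a universal mixture can incur error of order $\kappa\eta\,2^{K(\mu)}$ in an environment $\mu$, where $\kappa$ measures how poorly the training policy covers the deployed one. We show that the lost accuracy can be recovered from the predictor itself. One randomized algorithm, which only draws samples from the predictor and the training policy, has cumulative log-loss regret $O(K_T(\mu)+K(T)+\eta\,2^{K(T)})$ under every policy and in every environment that runs within a computable time bound $T$. Coverage disappears, and the exponential term no longer depends on the environment. For fixed $\eta$ and $T$, the running time and the required training horizon are polynomial in the deployment horizon, however fast $T$ grows. Two lower bounds show that the remaining error term is nearly optimal among all post-processing algorithms and that the number of queries must be exponential in $\eta$. For bounded-space environments, a KL budget almost linear in the training horizon suffices to reproduce every decision of the exact Bayes-optimal agent. Finally, if the reference is Solomonoff's prior, which includes programs that stall, no time bound on the environment is needed: one computable repair has regret $K(\mu)+O((1+\eta)g(n))$ after $n$ rounds, for any prescribed computable nondecreasing $g\to\infty$.
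\end{abstract}

\section{Introduction}
Solomonoff induction has a guarantee for each environment separately. If the data come from a computable law $\mu$, its total prediction error is at most proportional to the description length $K(\mu)$, whatever actions are taken \citep{solomonoff,hutter}. Training by log loss on sampled programs \citep{graumoya} aims at a guarantee of a different kind, an average over the prior and over the actions taken during data collection. This paper asks whether a guarantee of the second kind can be converted into one of the first.

The distinction matters for agents. An agent is deployed in one environment, which may have negligible prior mass, and its plans may lead to histories that training never visits. Safety results for ideal Bayesian agents, such as those of Ebtekar and Cohen \citep{handcuffs}, are statements about that one environment.

\paragraph{From evaluating a predictor to decoding it.}
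Li and Teng \citep{liteng} prove that a predictor $\rho$ within KL divergence $\eta$ of a universal mixture has cumulative squared error $O(K(\mu)+\eta2^{K(\mu)})$, and that this order is attained. Suwandi \citep{suwandi} extends both results to interaction, where the bound becomes
\begin{equation}
O\bigl(K(\mu)+\kappa\,\eta\,2^{K(\mu)}\bigr).\label{eq:known}
\end{equation}
Here $\kappa$ is the largest ratio between deployment and training occupancy. It can be exponential in the horizon, or infinite.

These lower bounds concern the forecast that $\rho$ gives at the observed history. An agent that holds $\rho$ can also query it elsewhere. A universal mixture contains simple environments that print an error-correcting encoding of good forecasts for a whole class of environments, at all histories. The weight of such an environment does not depend on which member of the class is true. The average guarantee therefore applies to it at a fixed cost, and decoding yields forecasts for rare environments and unvisited branches.

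\paragraph{Contributions.}
We keep the population KL assumption of \citep{liteng,suwandi} and allow an arbitrary behavior policy, including one that always takes the same action.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Repair in polynomial time} (Section~\ref{sec:repair}). For every computable time bound $T$, Theorem~\ref{thm:repair} replaces \eqref{eq:known} by
\[
K_T(\mu)+2\log(K_T(\mu)+2)+O\bigl(K(T)+\eta\,2^{K(T)}\bigr),
\]
where $K_T$ is time-bounded description length. The bound holds simultaneously for all $\mu$ and all policies. Deployment for $n$ rounds uses the KL assumption at horizon $O(n^4\log n)$.
\item \emph{Limits of every repair} (Section~\ref{sec:limits}). The term $\eta2^{K(T)}$ is necessary up to a factor that can grow arbitrarily slowly (Theorem~\ref{thm:losslower}). An algorithm that works for every $T$ needs $2^\eta/\poly(H)$ queries at training horizon $H$ (Theorem~\ref{thm:querylower}).
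\item \emph{Exact planning from inaccurate prediction} (Section~\ref{sec:planning}). An excess log loss of $1/(\poly(n)\log^2H)$ \emph{per round} suffices to compute, in polynomial time, the exact actions and deferral decisions of the Bayesian agent for size-$n$ environments (Theorem~\ref{thm:exact} and Corollary~\ref{cor:agent}). No value gap is needed.
\item \emph{All computable environments} (Section~\ref{sec:all}). For Solomonoff's prior, one computable repair removes the exponential term altogether (Theorem~\ref{thm:semimeasure}). For the mixture of \citep{liteng,suwandi} no single algorithm does so, but every predictor with finite KL has some computable repair with regret at most $K(\mu)$ (Theorem~\ref{thm:advice}).
\end{enumerate}

\subsection{Related work}
\paragraph{Approximate universal prediction.}
The closest results are those of \citep{liteng,suwandi}, which also study reweighting the training data to protect a chosen task family or policy. We leave the data and the predictor unchanged. Genewein et al.\ \citep{genewein} and Hou \citep{hou} study prompts that steer the exact Solomonoff predictor toward a given target. In our setting the predictor is only accurate on average, and the algorithm cannot compute the target.

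\paragraph{Self-correction.}
The coding tools are classical. Low-degree polynomials can be corrected locally \citep{beaver,lipton}, which gives worst-case to average-case reductions for large complexity classes \citep{bfnw}, including list-decoding versions \citep{stv}. Section~\ref{sec:planning} adapts the bootstrapping of Impagliazzo and Wigderson \citep{iw} and Trevisan and Vadhan \citep{tv}, with prompts in place of learned circuits. Related methods show the power of oracles for Kolmogorov complexity \citep{allender,hirahara}. The step specific to Section~\ref{sec:repair} is a change of measure showing that transcripts generated by the predictor itself serve as prompts.

\paragraph{Lower bounds and computability.}
Theorem~\ref{thm:querylower} uses the familiar separation of heavy and light queries \citep{bt,gv}, together with a fixed point that handles adaptivity. That the gap between average and worst case is governed by computational depth is a theme of Antunes and Fortnow \citep{af}, and $K(T)$ plays a similar role here. Greenberg, Miller and Nies \citep{gmn} prove that every martingale majorizing the optimal c.e.\ supermartingale has PA degree. Theorem~\ref{thm:advice} carries their case distinction over to the weaker assumption of finite KL.

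\section{Causal setup}\label{sec:setup}
Fix a finite action alphabet and binary percepts. A history of length $|h|=n$ is $h=a_1e_1\cdots a_ne_n$. A causal model $M$ specifies a distribution $M(\cdot\mid h,a)$ at every history-action pair, and its likelihood is $M(h)=\prod_tM(e_t\mid h_{<t},a_t)$. Mixtures of models and inequalities between models refer to likelihoods. The fair-coin model is $\lambda(h)=2^{-|h|}$. Logarithms are binary unless written $\ln$.

A policy $\pi$ and a model $M$ determine a trajectory law $P_M^\pi$. Let $D_n^\pi(M\Vert N)$ be the KL divergence between $P_M^\pi$ and $P_N^\pi$ on the first $n$ rounds, and let
\[
S_n^\pi(M,N)=\E_{P_M^\pi}\sum_{t\le n}\bigl\lVert M(\cdot\mid h_{<t},a_t)-N(\cdot\mid h_{<t},a_t)\bigr\rVert_2^2 .
\]
Pinsker's inequality and the chain rule give $S_n^\pi\le(\ln2)D_n^\pi$. Policy factors cancel in likelihood ratios, so
\begin{equation}
\sigma(h)\ge2^{-L}\mu(h)\ \text{ for all }|h|\le n
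\quad\Longrightarrow\quad D_n^\pi(\mu\Vert\sigma)\le L\ \text{ for all }\pi.\label{eq:dominance}
\end{equation}
This includes policies selected using $\sigma$.

Fix a universal machine $U$ with a computably enumerable prefix-free set of programs, a tape of fair bits, and a causal action interface. Let $\nu_p(h)$ be the probability that program $p$ emits the percepts of $h$ when given its actions. It is a \emph{chronological semimeasure}: its value at the empty history is at most one, and $\nu_p(h)\ge\nu_p(ha0)+\nu_p(ha1)$. If $p$ almost surely answers every action, $\nu_p$ is an \emph{estimable environment}, and its likelihoods can be computed from $p$. Write $K(\mu)$ for the length of a shortest program for $\mu$. The universal mixture of \citep{liteng,suwandi} is
\[
\xi_U=\frac1{Z_U}\sum_{\mu\text{ estimable}}2^{-K(\mu)}\mu,\qquad Z_U=\sum_{\mu\text{ estimable}}2^{-K(\mu)}\le1 .
\]
For a finite object or a computable function $x$, $K(x)$ denotes prefix complexity. By universality, a process built from $x$ by a fixed effective construction has a program of length $K(x)+O(1)$. The same holds when $x$ is an environment.

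For a reference model $\xi$, a learned model $\rho$, and a behavior policy $\beta$, the approximation assumption at horizon $H$ is
\begin{equation}
D_H^\beta(\xi\Vert\rho)\le\eta.\label{eq:train}
\end{equation}
The reference is $\xi=\xi_U$ except in Theorem~\ref{thm:semimeasure}. Li and Teng assume \eqref{eq:train} at all horizons. We use two elementary consequences, the first a variant of their Theorem~1.

\begin{lemma}[Change of measure]\label{lem:change}
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item Under \eqref{eq:train}, if $\xi\ge w\mu$, then $D_H^\beta(\mu\Vert\rho)\le\log(\mathrm e/w)+\eta/w$.
\item If $\KL(P\Vert P')\le B$ and $P(E)\ge w$, then $P'(E)\ge2^{-(B+1)/w}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $Y=P_\xi^\beta/P_\rho^\beta$ on trajectories of length $H$, and put $\phi(Y)=\ln Y-1+1/Y\ge0$. Then $\E_\xi\phi(Y)\le\eta\ln2$, and hence $\E_\mu\ln Y\le1+\E_\mu\phi(Y)\le1+(\eta\ln2)/w$. Convert to bits and add $\log(P_\mu^\beta/P_\xi^\beta)\le\log(1/w)$. For (ii), data processing to the indicator of $E$ gives $B\ge P(E)\log(1/P'(E))-1$.
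\end{proof}

\subsection{Access to the predictor}
A \emph{sampling algorithm} may request independent draws from $\rho(\cdot\mid h,a)$ and $\beta(\cdot\mid h)$ at histories of its choice. These requests involve no interaction with the true environment.

A \emph{uniform repair} $W$ may request the conditional probabilities of $\rho$ and $\beta$ to any precision. For every pair $(\rho,\beta)$, it must compute the conditionals of a causal model $W^{\rho,\beta}$ to any precision. Its running time is unrestricted. The mean forecast of a sampling algorithm with bounded running time is a uniform repair, and by convexity its squared error is at most the expected error of the algorithm.

\section{Repair in polynomial time}\label{sec:repair}
\subsection{Prompts that evaluate polynomials}
Let $\F$ be a field with $2^b$ elements and let $f:\F^v\to\F$. An \emph{$f$-block} consists of $(v+1)b$ percepts that spell a uniformly random $x\in\F^v$ followed by $f(x)$. A \emph{block environment} ignores the actions and emits independent blocks for a fixed sequence of functions.

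For a history $c$, called a prompt, define a randomized map $A_c:\F^v\to\F$ as follows. On input $x$, extend $c$ by $vb$ rounds with actions drawn from $\beta$ and percepts set to the bits of $x$. Continue for $b$ rounds with actions from $\beta$ and percepts from $\rho$, and return these $b$ percepts. Let $\err(c,f)=\Pr[A_c(x)\ne f(x)]$ for uniform $x$.

\begin{lemma}[Prompting and local correction]\label{lem:prompt}
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item Let $\mu$ emit blocks for $f_1,\dots,f_m$ within $H$ rounds, and let $c_i$ be the history preceding block $i$ under $P_\mu^\beta$. Then $\sum_i\E\,\err(c_i,f_i)\le D_H^\beta(\mu\Vert\rho)$.
\item Suppose $f$ has total degree at most $d$, $|\F|\ge d+2$, and $\err(c,f)\le1/(3(d+1))$. At every point $x$, the value $f(x)$ can be computed with error probability $\epsilon\le1/2$ from $O((d+1)\log(1/\epsilon))$ calls to $A_c$.
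\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply the chain rule with the rounds grouped into arguments and answers, and discard the nonnegative terms for the arguments. Condition on the history through the argument $x$ of block $i$. The answer equals $f_i(x)$ with probability one under $\mu$ and with some probability $q$ under $\rho$. By data processing, the conditional KL is at least $\log(1/q)\ge1-q$. Given $c_i$, the rounds spelling $x$ have the law used in the definition of $\err$, so the expectation of $1-q$ is $\E\,\err(c_i,f_i)$.

Part (ii) is the corrector of \citep{beaver,lipton}. Draw a uniform $y\in\F^v$ and call $A_c$ at $x+\alpha y$ for $d+1$ distinct nonzero $\alpha$. Each point is uniform, so all answers are correct with probability at least $2/3$. In that case interpolation at $\alpha=0$ gives $f(x)$. Repeat and return the most frequent result.
\end{proof}

\subsection{The repair algorithm}
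We represent models by \emph{tables} $F:\{0,1\}^*\to\{0,1\}$. Fix an efficient injective code $z(h,a,i)$ for $1\le i\le|h|+5$, of length less than $c_0(|h|+1)$ for an integer constant $c_0$. If the bits $F(z(h,a,i))$ spell the integer $k$, set
\[
M_F(1\mid h,a)=(k+\tfrac12)\,2^{-|h|-5}.
\]
Every table thus defines a causal model.

Divide time into consecutive stages $t=1,2,\dots$. Stage $t$ uses a fixed field $\F_t$ with $2^{b_t}$ elements, where $b_t=\lceil\log(t+2)\rceil$. It has $N_t=3t(t+1)$ slots of $(t+1)b_t$ rounds each. The first $m$ stages occupy $H_m=O(m^4\log m)$ rounds. For $|z|<t$, let $z^{(t)}=z10\cdots0\in\{0,1\}^t\subset\F_t^t$.

The algorithm $\mathrm{Repair}(B,r)$ has two positive integer parameters. It generates $J=r\,2^{2B+6}$ independent \emph{candidate tables}, each in three steps.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Sample a transcript from $P_\rho^\beta$.
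\item In each stage $t$, choose a uniformly random slot, and let $c_t$ be the part of the transcript preceding it.
\item For a string $z$, put $t=\max\{|z|+1,2B\}$. Run the corrector of Lemma~\ref{lem:prompt}(ii) at $z^{(t)}$, with prompt $c_t$, degree $t$, and error parameter $2^{-2|z|-3}$. Set $\widehat F(z)=1$ if it returns $1$, and $\widehat F(z)=0$ otherwise.
\end{enumerate}
The output is the Bayesian mixture $\sigma=J^{-1}\sum_jM_{\widehat F_j}$. All random choices are made when first needed and then stored. Predicting along a history of length $n$ therefore takes time $4^B\poly(n,B,r)$ and uses only the first $H_m$ rounds of $\rho$, where $m=\max\{c_0n,2B\}$.

\begin{proposition}[Recovering one model at all histories]\label{prop:one}
There is a constant $c_U$ with the following property. Let $\nu$ be estimable and let $B\ge c_U(1+K(\nu)+\eta2^{K(\nu)})$. Assume \eqref{eq:train} at horizon $H_m$, where $m=\max\{c_0n,2B\}$. With probability at least $1-\mathrm e^{-r}$, the output of $\mathrm{Repair}(B,r)$ satisfies
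\[
\sigma(h)\ge2^{-2B-6}\,\nu(h)\qquad\text{for all }|h|\le n.
\]
\end{proposition}
\begin{proof}
\emph{Step 1. A table for $\nu$.} The model $\nu'=(\nu+\lambda)/2$ has computable conditionals. At a pair $(h,a)$, the two conditions
\[
M_F(e\mid h,a)\ge(1-2^{-|h|-2})\,\nu'(e\mid h,a),\qquad e\in\{0,1\},
\]
confine $M_F(1\mid h,a)$ to a subinterval of $[0,1]$ of length $2^{-|h|-2}$. Its interior contains a point of our grid, and such a point can be found by search. This defines a table $F$, computable from a program for $\nu$. Since $\prod_{j\ge0}(1-2^{-j-2})\ge1/2$, we have $M_F\ge\nu/4$.

\emph{Step 2. An environment that prints the table.} Let $F_t:\F_t^t\to\F_t$ be the multilinear polynomial with $F_t(z^{(t)})=F(z)$ for $|z|<t$ and $F_t(0^t)=0$. Let $\mu_F$ fill every slot of stage $t$ with an $F_t$-block. This environment is estimable and $K(\mu_F)\le K(\nu)+O(1)$. For a suitable $c_U$, Lemma~\ref{lem:change}(i) gives
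\begin{equation}
D_{H_m}^\beta(\mu_F\Vert\rho)\le B.\label{eq:codebudget}
\end{equation}

\emph{Step 3. True transcripts give good prompts.} Let $E$ be the event that $\err(c_t,F_t)\le1/(3(t+1))$ for all $2B\le t\le m$. This event is defined for an arbitrary transcript and choice of slots. Suppose first that the transcript is drawn from $P_{\mu_F}^\beta$. Let $B_t$ be the sum of the expected prompt errors over the slots of stage $t$. Lemma~\ref{lem:prompt}(i) gives $\sum_{t\le m}B_t\le B$. By Markov's inequality,
\[
\Pr[E^c]\le\sum_{t=2B}^m\frac{3(t+1)B_t}{N_t}=\sum_{t=2B}^m\frac{B_t}t\le\frac12 .
\]

\emph{Step 4. Generated transcripts often do too.} The algorithm draws its transcript from $P_\rho^\beta$ instead. The slots have the same independent law in both experiments, so the KL between the experiments is at most $B$ by \eqref{eq:codebudget}. Lemma~\ref{lem:change}(ii) shows that $E$ has probability at least $2^{-2B-2}$ for the algorithm. Given $E$, the candidate agrees with $F$ on all strings of length less than $m$, except with probability $\sum_z2^{-2|z|-3}=1/4$.

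Each candidate is therefore correct on these strings with probability at least $2^{-2B-3}$, and the expected number of correct candidates is at least $8r$. By the Chernoff bound, at least $4r$ are correct with probability at least $1-\mathrm e^{-r}$. In that case $\sigma\ge2^{-2B-4}M_F\ge2^{-2B-6}\nu$ on histories of length at most $n$.
\end{proof}

\subsection{All environments within a time bound}
Let $T:\mathbb N\to\mathbb N$ be computable. A program $p$ \emph{runs in time $T$} if, for all $t,i\ge1$ and all action sequences, the probability that $U$ has not emitted $t$ percepts after $T(|p|+t+i)$ steps on $p$ is at most $2^{-i}$. This includes ordinary worst-case time bounds. Let $K_T(\mu)$ be the length of a shortest such program for $\mu$, or $\infty$ if there is none. A valid $T$ can be computed from any program for an estimable environment. Hence
\begin{equation}
\text{every estimable $\mu$ has a time bound $T$ with $K_T(\mu)=K(\mu)$ and $K(T)\le K(\mu)+O(1)$.}\label{eq:owntime}
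\end{equation}

\begin{theorem}[Self-correction]\label{thm:repair}
There is a constant $C_U$ with the following property. Let $T$ be computable and let $B\ge C_U(1+K(T)+\eta2^{K(T)})$. Assume \eqref{eq:train} at horizon $H_m$, where $m=\max\{c_0n,2B\}$, for an arbitrary behavior policy. With probability at least $1-\mathrm e^{-r}$, the output $\sigma$ of $\mathrm{Repair}(B,r)$ satisfies
\begin{equation}
D_n^\pi(\mu\Vert\sigma)\le K_T(\mu)+2\log(K_T(\mu)+2)+2B+6\label{eq:main}
\end{equation}
for all environments $\mu$ and all policies $\pi$ simultaneously. If \eqref{eq:train} holds at every horizon, then with the same probability \eqref{eq:main} holds for all $n$ simultaneously.
\end{theorem}
\begin{proof}
Define an environment $\nu_T$ as follows. Draw a length $\ell\ge0$ with probability $1/((\ell+1)(\ell+2))$, and then a uniform string $p$ of that length. Simulate $U$ on $p$, where a string that is not a program emits nothing. In parallel, search for $t$, $i$, and $a_{1:t}$ that violate the time bound. Each instance of this condition is decidable. If a violation is found, emit fair bits from then on.

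If there is no violation, $p$ almost surely answers every action and is simulated faithfully. Thus $\nu_T$ is estimable, $K(\nu_T)\le K(T)+O(1)$, and
\[
\nu_T\ge2^{-K_T(\mu)}(K_T(\mu)+2)^{-2}\mu
\]
whenever $K_T(\mu)$ is finite. Apply Proposition~\ref{prop:one} to $\nu_T$ and use \eqref{eq:dominance}. The domination events in the proposition decrease with $n$, which gives the last claim.
\end{proof}

The algorithm is not told $T$ and never runs an environment. If $T(n)$ is a tower of $n$ exponentials, $K(T)$ is still a constant, the regret is $O(K_T(\mu)+1+\eta)$, and for fixed $\eta$ the running time is polynomial.

The theorem applies to the witnesses for the lower bound in \citep[Theorem~2]{suwandi}. Those environments print a string of length $O(K(\mu))$ followed by zeros, so $K_T(\mu)=O(K(\mu))$ for one fixed $T$. Their predictors satisfy \eqref{eq:train} at every horizon. The same predictor that has error $\Omega(\kappa\eta2^{K(\mu)})$ when read directly has error $O(K(\mu)+1+\eta)$ after repair.

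\section{Limits of every repair}\label{sec:limits}
Theorem~\ref{thm:repair} has two exponential costs, the error term $\eta2^{K(T)}$ and the factor $4^B$ in the number of queries. Both persist even with perfect coverage. In this section $\beta$ always takes one fixed action and is also the deployment policy. The models we construct predict a fair bit once any other action is taken, so we identify them with measures on percept strings.

\subsection{The error term}
\begin{lemma}[An enumerable majorant]\label{lem:majorant}
For every rational $\gamma>0$ there is a lower semicomputable $Q\ge\xi_U$ such that $Q/(1+\gamma)$ is a chronological semimeasure.
\end{lemma}
\begin{proof}
Choose a rational $z\ge1/Z_U$ and then $L$ with $z\sum_{|p|>L}2^{-|p|}\le\gamma/2$. Round the weights of the finitely many environments with $K(\mu)\le L$ up to rationals $\bar w_\mu$, adding at most $\gamma/2$ in total. Take $Q=\sum_{K(\mu)\le L}\bar w_\mu\mu+z\sum_{|p|>L}2^{-|p|}\nu_p$.
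\end{proof}

\begin{theorem}[Error lower bound for all repairs]\label{thm:losslower}
Fix a rational $\eta>0$ and a uniform repair $W$, which may also receive an integer $k$ as input. There is a constant $C$ such that, for all sufficiently large $k$, there are a deterministic environment $\mu$, a computable $T$, and a model $\rho$ satisfying \eqref{eq:train} at every horizon, with
\[
K(T),\,K_T(\mu)\le k+K(k)+C,\qquad
S_N^\beta(\mu,W^{\rho,\beta})\ge\frac N2-2,\qquad N=\lfloor\eta2^{k-1}\rfloor .
\]
\end{theorem}
\begin{proof}
A predictor that satisfies \eqref{eq:train} need not have a short description, so diagonalizing against one would not give a simple environment. We instead find a string that defeats $W$ for every possible value of the unknown part of $\xi_U$.

\emph{Step 1. Reduction to a finite space.} For $y\in\{0,1\}^N$, let
\[
\ell(y,\rho)=\sum_{t\le N}2\bigl(1-W^{\rho,\beta}(y_t\mid y_{<t})\bigr)^2 .
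\]
The space of conditional probability tables is effectively compact, and $W$ halts on all of it. We can therefore compute from $k$ a depth $u\ge N$ such that changing $\rho$ after round $u$ changes every $\ell(y,\rho)$ by at most one. Put $X=\{0,1\}^u$. We regard a positive distribution on $X$ as a model by continuing it with fair bits.

\emph{Step 2. A short description of most of the mixture.} Choose a rational $\gamma\in(0,1)$ with $\log(1+3\gamma)\le\eta/2$, and take $Q$ from Lemma~\ref{lem:majorant}. Let $\delta=2^{-k}\le\gamma$. Choose the integer $j<2^{k+1}$ with $j\delta<Q(X)\le(j+1)\delta$. From $(k,j)$, enumeration yields a nonnegative rational vector $Q_0\le Q$ on $X$ with $Q_0(X)\ge j\delta$. Hence, on $X$,
\[
\xi_U\le Q_0+\delta v^*
\]
for some distribution $v^*$. For distributions $v,v'$ on $X$, define
\[
\tau_{v,v'}=\frac1Z\Bigl(Q_0+\gamma\lambda+\delta\bigl(2^{-N}v+(1-2^{-N})v'\bigr)\Bigr),\qquad Z=Q_0(X)+\gamma+\delta\le1+3\gamma .
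\]
Write $\xi_U=\xi_1+\xi_2$ with $0\le\xi_1\le Q_0$ and $0\le\xi_2\le\delta v^*$. For every $v'$, the log-sum inequality gives
\begin{equation}
\KL(\xi_U\Vert\tau_{v^*,v'})\le\log Z+\sum_X\xi_1\log\frac{\xi_1}{Q_0}+\sum_X\xi_2\log\frac{\xi_2}{\delta2^{-N}v^*}\le\log Z+\delta N\le\eta.\label{eq:valid}
\end{equation}

\emph{Step 3. A string that is hard for every $v$.} Let
\[
G(y)=\min_v\max_{v'}\ell(y,\tau_{v,v'}),
\]
and let $v_y$ attain the minimum. Consider the single distribution
\[
\bar\tau=\frac1Z\Bigl(Q_0+\gamma\lambda+\delta2^{-N}\sum_yv_y\Bigr).
\]
For every $y$ it has the form $\tau_{v_y,v'}$, so $G(y)\ge\ell(y,\bar\tau)$. Choosing each bit of $y$ to be a least likely outcome under $W^{\bar\tau,\beta}$ gives $\ell(y,\bar\tau)\ge N/2$. Thus $\max_yG(y)\ge N/2$.

The term $\gamma\lambda$ makes the conditionals of $\tau_{v,v'}$ computable functions of $(v,v')$. Each $G(y)$ is then a min-max of a computable function over compact simplices, and is computable from $(k,j,y)$. We can therefore find from $(k,j)$ a string $y$ with $G(y)>N/2-1$.

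\emph{Step 4. The environment and the predictor.} Let $\mu$ print $y$ and then zeros. Then $K(\mu)\le k+K(k)+O(1)$, and \eqref{eq:owntime} supplies $T$. Choose $v'$ with $\ell(y,\tau_{v^*,v'})>N/2-1$. Let $\rho$ follow $\tau_{v^*,v'}$ for $u$ rounds and use the conditionals of $\xi_U$ afterwards. By \eqref{eq:valid} and the chain rule, it satisfies \eqref{eq:train} at every horizon. By Step~1, $\ell(y,\rho)\ge N/2-2$.
\end{proof}

On these instances Theorem~\ref{thm:repair} gives error $O(k+\eta2^{k+K(k)})$, while every repair has error $\Omega(\eta2^k)$ on some such instance. The gap $2^{K(k)}$ is $O(k^2)$, and it falls below any given computable nondecreasing unbounded function for infinitely many $k$. After repair, the exponential penalty is therefore governed by the complexity of a bound on the environment's running time.

\subsection{The number of queries}
\begin{theorem}[Query lower bound]\label{thm:querylower}
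Let $W$ be a sampling algorithm that, on input $(n,H,q)$, makes rational forecasts for $n$ successive percepts using at most $q$ queries in total, all at histories shorter than $H$. Assume that it halts for all coin tosses and answers. There are a computable $T$ and a constant $C$ such that, for all $2\le n\le H$ and $q\ge1$, some deterministic $\mu$ and some $\rho$ satisfy
\[
K_T(\mu)\le C\log(Hq),\qquad \sup_{H'}D_{H'}^\beta(\xi_U\Vert\rho)\le\log q+3\log H+13,
\]
while $W$ with access to $\rho$ has expected squared error at least $n/8$ in $\mu$.
\end{theorem}
\begin{proof}
Queries that involve another action can be simulated with a fair coin. By padding, assume that $W$ makes exactly $q$ queries at percept strings $x$ with $|x|<H$.

\emph{Step 1. A predictor that anticipates the queries.} For a positive distribution $\tau$ on $\{0,1\}^H$ and data $y\in\{0,1\}^n$, let $d_{\tau,y}(x)$ be the expected number of queries at $x$ when the oracle is $\tau$. Let $d_\tau(x)$ be its average over uniform $y$. The computation tree of $W$ is finite, so these are polynomials with rational coefficients in the conditionals of $\tau$. The map
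\[
\tau\longmapsto\frac\lambda2+\frac1{2q}\sum_xd_\tau(x)\,\lambda(\cdot\mid x),
\]
where $\lambda(\cdot\mid x)$ is uniform on the extensions of $x$, is a continuous self-map of the compact convex set $\{\tau\ge\lambda/2\}$. It has a fixed point by Brouwer's theorem. By continuity, some rational $\tau$ has prefix probabilities
\begin{equation}
\tau(x)>\lambda(x)/4\quad(|x|\le H),\qquad\tau(x)>d_\tau(x)/(4q)\quad(|x|<H).\label{eq:fixed}
\end{equation}
Fix the first such $\tau$ found by exhaustive search.

\emph{Step 2. A short list of hard strings.} Call $y$ hard if $W$ with oracle $\tau$ has expected squared error at least $n/4$ on $y$. The error is at most $2n$, and its average over uniform $y$ is at least $n/2$. At least a fraction $1/7$ of the strings are therefore hard. Put $L=2H(H+2)$ and
\[
V_y=\{x:d_{\tau,y}(x)>7L\,d_\tau(x)\}.
\]
By Markov's inequality, a given $x$ belongs to $V_y$ with probability at most $1/L$ for a uniform hard $y$. Draw $3LH$ independent hard strings. By the Chernoff bound, $x$ belongs to more than $6H$ of their sets with probability at most $\mathrm e^{-H}$. There are fewer than $2^H$ strings $x$, so for some list every $x$ belongs to at most $6H$ of the sets. Fix the first such list.

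The list is a total computable function of $(n,H,q)$. An environment that prints one entry and then zeros has a program of length $O(\log(Hq))$ that spells out $(n,H,q)$ and the index of the entry. A single computable $T$ bounds the running times of all these programs.

\emph{Step 3. The approximate predictor.} Since $\sum_{|x|<H}\xi_U(x)=H$, some entry $y$ satisfies $\sum_{x\in V_y}\xi_U(x)\le2H/L$. Let $\mu$ be its environment. Put $\alpha=1/(896LqH)$ and $\rho_1=(1-\alpha)\tau+\alpha\xi_U$. Let $\rho$ use the conditionals of $\tau$ on $V_y$, those of $\rho_1$ at all other strings shorter than $H$, and those of $\xi_U$ afterwards. By \eqref{eq:fixed}, every conditional probability of $\tau$ is at least $2^{-H-2}$. The chain rule gives
\[
\sup_{H'}D_{H'}^\beta(\xi_U\Vert\rho)\le\log\frac1\alpha+\frac{2H(H+2)}L\le\log q+3\log H+13 .
\]

\emph{Step 4. The algorithm rarely sees the difference.} At $x\notin V_y$, the conditionals of $\rho$ and $\tau$ differ in total variation by at most $\alpha\xi_U(x)/\rho_1(x)\le2\alpha\xi_U(x)/\tau(x)$. Also $d_{\tau,y}(x)\le28Lq\,\tau(x)$ there. Couple the runs on $y$ with the two oracles until an answer differs. This happens with probability at most
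\[
\sum_{x\notin V_y}d_{\tau,y}(x)\frac{2\alpha\xi_U(x)}{\tau(x)}\le56Lq\alpha H=\frac1{16}.
\]
The expected error with oracle $\rho$ is at least $n/4-2n/16=n/8$.
\end{proof}

Theorems~\ref{thm:repair} and~\ref{thm:querylower} locate a threshold at logarithmic KL. With polynomial training horizon and $\eta=O(\log n)$, polynomial-time repair is possible for each time bound. With $\eta=\omega(\log n)$, every algorithm making polynomially many queries has, for some time bound $T$, linear error on environments with $K_T(\mu)=O(\log n)$.

\section{From approximate prediction to exact planning}\label{sec:planning}
For computations in polynomial space, the algorithm can build correct prompts step by step and need not guess them. This removes the list of candidates and permits a much larger budget. We use the following form of the arithmetization in \citep{shamir,shen,tv}.

\begin{lemma}[A sequence of polynomials]\label{lem:ladder}
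Let $f:\{0,1\}^*\to\{0,1\}$ be computable in polynomial space. For each $n$ there are a field $\F$ of characteristic two and polynomials $f_0,\dots,f_m:\F^v\to\F$ of total degree at most $d\le|\F|-2$, with $m,v,|\F|\le\poly(n)$, such that the following tasks take uniform polynomial time: evaluating $f_0$, evaluating $f_i$ from two values of $f_{i-1}$, and finding for each $|z|\le n$ a point $x_z$ with $f_m(x_z)=f(z)$.
\end{lemma}
\begin{proof}
Take a deterministic machine for $f$ with $s$-bit configurations and a unique, absorbing accepting configuration. Encode configurations so that the successor map is defined on all $s$-bit strings and each output bit depends on $O(1)$ input bits. Arithmetizing the statement ``$y$ is the successor of $x$'' gives $f_0(x,y)$, of degree $O(s)$.

To linearize a polynomial $\phi$ in a variable $w$, replace it by $(1-w)\phi|_{w=0}+w\phi|_{w=1}$. Linearizing $f_0$ in each variable in turn gives the multilinear extension $P_0$ of the transition matrix. Given $P_j$, form $P_j(x,u)P_j(u,y)$, sum the variables of $u$ over $\{0,1\}$ one at a time, and linearize again to obtain $P_{j+1}$. At Boolean $x,y$, at most one term of the sum is nonzero, so $P_j$ extends the $2^j$-step transition matrix. Evaluating $P_s$ at the initial and accepting configurations gives $f(z)$. The list of all intermediate polynomials has $m=O(s^2)$, $v=3s$, and $d=O(s)$.
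\end{proof}

\begin{theorem}[Exact computation from a large KL budget]\label{thm:exact}
For every $f$ as in Lemma~\ref{lem:ladder} there are a polynomial $p$ and a sampling algorithm with the following property. Assume \eqref{eq:train} at a horizon $H\ge2$, for an arbitrary behavior policy, with
\begin{equation}
1+\eta\le\frac H{p(n)\log^2H}.\label{eq:largebudget}
\end{equation}
Given $n$, $H$, $r$, and a string $z$ with $|z|\le n$, the algorithm returns $f(z)$ with probability at least $1-2^{-r}$, in time $\poly(H,r)$.
\end{theorem}
\begin{proof}
Let $\ell$ be the length of a block for the polynomials of Lemma~\ref{lem:ladder}, and let $N$ be the largest power of two with $(m+1)N\ell\le H$. Let $\mu$ emit $N$ blocks for $f_0$, then $N$ blocks for $f_1$, and so on through $f_m$, followed by zeros. This environment is described by $n$ and $\log N$, so its weight is at least $w=1/(Cn^2\log^2H)$ for a constant $C$. Lemma~\ref{lem:change}(i) gives $D_H^\beta(\mu\Vert\rho)\le(2+\eta)/w$.

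Draw a transcript from $P_\mu^\beta$, and let $c_i$ be the history preceding a uniformly chosen $f_i$-block. By Lemma~\ref{lem:prompt}(i) and Markov's inequality,
\[
\Pr\Bigl[\err(c_i,f_i)>\frac1{3(d+1)}\text{ for some }i\Bigr]\le\frac{3(d+1)(2+\eta)}{wN}\le\frac1{10},
\]
where the last step follows from $N\ge H/(2(m+1)\ell)$ and \eqref{eq:largebudget} for a large enough polynomial $p$.

The algorithm generates such a transcript in order, drawing the actions from $\beta$ and the arguments uniformly. It computes the answers for $f_0$ directly. When the blocks for $f_{i-1}$ are complete, it selects $c_{i-1}$. It then obtains each answer for $f_i$ from two runs of the corrector with prompt $c_{i-1}$. Finally it corrects $f_m$ at $x_z$ using $c_m$. Every run of the corrector has error parameter $1/(30H)$.

Compare this with an ideal execution that runs the same correctors but always writes the true answers. The two agree until a corrector first errs, and the ideal transcript has law $P_\mu^\beta$. If all its prompts are good, the at most $2H+1$ correctors all succeed except with probability $1/10$. The algorithm is therefore correct with probability at least $4/5$. Take the majority of $O(r)$ independent repetitions.
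\end{proof}

To apply the theorem, consider all Boolean circuits with prefix-free descriptions $\mathsf c$ of length at most $n$. Each maps a state, an action, and fresh random bits to a new state and a percept, starting from the zero state, and so defines an environment $\nu_{\mathsf c}$. Give it prior weight proportional to $2^{-|\mathsf c|}$. Fix a return $R$ on histories of length $n$ and a threshold $\theta$, both dyadic with $\poly(n)$ bits and computable in polynomial space. The \emph{ideal agent} defers to a mentor when its optimal posterior value is at most $\theta$. Otherwise it takes the first Bayes-optimal action in a fixed order.

\begin{corollary}[Recovering the ideal agent]\label{cor:agent}
Under \eqref{eq:train} and \eqref{eq:largebudget}, for a suitable polynomial $p$, a sampling algorithm running in time $\poly(H,r)$ has a trajectory law within total variation $2^{-r}$ of that of the ideal agent, in every environment and with every mentor.
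\end{corollary}
\begin{proof}
Put $Z(h)=\sum_{\mathsf c}2^{-|\mathsf c|}\nu_{\mathsf c}(h)$. The unnormalized optimal values satisfy $V(h)=Z(h)R(h)$ for $|h|=n$ and $V(h)=\max_a\sum_eV(hae)$ for $|h|<n$. They are dyadic numbers with polynomially many bits, and depth-first evaluation computes them exactly in polynomial space. The same holds for the deferral test $V(h)\le\theta Z(h)$ and for each bit of the selected action. Compute these bits by Theorem~\ref{thm:exact}, with error small enough for a union bound over the $O(n)$ bits needed in an episode. The two agents can be coupled until the first error.
\end{proof}

\section{Repair without a time bound}\label{sec:all}
\subsection{Solomonoff's prior}
The mixture $\xi_U$ omits programs that stall. Solomonoff's prior, in the chronological form used by AIXI \citep{hutter}, keeps them:
\[
\bM(h)=\sum_p2^{-|p|}\nu_p(h).
\]
Any chronological semimeasure $Q$ is dominated by its normalization $\overline Q(e\mid h,a)=Q(hae)/(Q(ha0)+Q(ha1))$, where a fair bit is used if the denominator vanishes. The next theorem applies to $\overline\bM$ and to every other way of reassigning the missing mass to percepts.

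\begin{theorem}[Self-correction of Solomonoff's prior]\label{thm:semimeasure}
Let $g:\mathbb N\to\{1,2,\dots\}$ be computable, nondecreasing, and unbounded. There are a uniform repair $W$ and a constant $C$ with the following property. If \eqref{eq:train} holds at every horizon for some causal model $\xi\ge\bM$, then
\[
W^{\rho,\beta}(h)\ge2^{-C(1+\eta)g(|h|)}\,\bM(h)\qquad\text{for all }h.
\]
In particular, $D_n^\pi(\mu\Vert W^{\rho,\beta})\le K(\mu)+C(1+\eta)g(n)$ for all estimable $\mu$, all $\pi$, and all $n$.
\end{theorem}
\begin{proof}
\emph{Step 1. A short program that prints $\bM$.} For $j\ge1$, let $n_j$ be the largest $n$ with $g(n)<(j+1)^2$, or zero if there is none. Let $\mathcal G_j$ be the finite set of chronological semimeasures on histories of length at most $n_j$ whose values are multiples of $2^{-n_j}$. Give its elements binary codes of a common length $\ell_j$.

Running the first $s$ programs for $s$ steps gives semimeasures that increase to $\bM$. Round their values down to multiples of $2^{-n_j}$. Rounding down is monotone and superadditive, so the results form a nondecreasing sequence in $\mathcal G_j$. Its final value $Q_j$ satisfies $Q_j\ge\bM-2^{-n_j}$.

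Consider the program that ignores the actions and prints the code of each new term of this sequence. It prints a finite string $z_j$ of length at most $L_j=\ell_j|\mathcal G_j|$ and then stalls. Its length is at most $2\log j+O(1)$. Since $\xi\ge\bM$, the percepts begin with $z_j$ with $P_\xi^\beta$-probability at least $1/(C'j^2)$, for a constant $C'$. By Lemma~\ref{lem:change}(ii),
\begin{equation}
P_\rho^\beta(\text{the percepts begin with }z_j)\ge2^{-C'(1+\eta)j^2}.\label{eq:stall}
\end{equation}

\emph{Step 2. Decoding without knowing where the output ends.} Split $x\in\{0,1\}^{L_j}$ into words of length $\ell_j$. Take the longest initial run of words that encode a pointwise nondecreasing sequence in $\mathcal G_j$, and let $Q_{j,x}$ be its last term, or zero if the run is empty. Put $\sigma_{j,x}=(\overline{Q_{j,x}}+\lambda)/2$, with fair bits after round $n_j$. If $x$ extends $z_j$, then $Q_{j,x}\ge Q_j$, whatever follows $z_j$. In that case $\sigma_{j,x}(h)\ge\bM(h)/2$ for all $|h|\le n_j$, because $\lambda(h)\ge2^{-n_j}$.

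\emph{Step 3. Mixing.} Define
\[
W^{\rho,\beta}=\sum_{j\ge1}2^{-j}\sum_{x\in\{0,1\}^{L_j}}P_\rho^\beta(e_{1:L_j}=x)\,\sigma_{j,x}.
\]
For every $(\rho,\beta)$ this likelihood is computable from the oracles and is at least $\lambda/2$, so $W$ is a uniform repair. Given $h$, take $j=\lfloor\sqrt{g(|h|)}\rfloor$. Then $|h|\le n_j$, and \eqref{eq:stall} gives $W^{\rho,\beta}(h)\ge2^{-j-1-C'(1+\eta)j^2}\bM(h)$. The last claim follows from $\bM\ge2^{-K(\mu)}\mu$ and \eqref{eq:dominance}.
\end{proof}

By Theorem~\ref{thm:losslower}, this statement is false for $\xi_U$ when $g$ grows slowly. The two references give the same bound $K(\mu)$ for exact prediction, yet their approximations differ exponentially after repair. The reason is visible in Step~1. A program that may stall can list its discoveries without knowing which is the last, whereas a program that must keep answering has to be told when to stop waiting.

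\subsection{A repair that depends on the predictor}
The obstruction for $\xi_U$ concerns one algorithm serving all predictors. It disappears when the algorithm may use finitely many bits of advice about $(\rho,\beta)$.

\begin{theorem}[Exact domination from finite KL]\label{thm:advice}
Suppose \eqref{eq:train} holds for $\xi_U$ at every horizon, with any finite $\eta$. For every lower semicomputable chronological semimeasure $Q$, some algorithm with access to the probabilities of $\rho$ and $\beta$ computes a causal model $\sigma\ge Q$. In particular, one such model has $D_n^\pi(\mu\Vert\sigma)\le K(\mu)$ for all estimable $\mu$, all $\pi$, and all $n$.
\end{theorem}
\begin{proof}
Encode a causal model by interleaving binary expansions of its conditionals. Any violation of $\sigma\ge Q$ is eventually detected, and $\overline Q$ has none. There is therefore an infinite computable binary tree $\mathcal T$ whose infinite paths encode exactly the models $\sigma\ge Q$. It suffices to compute a path. Let $P$ be the law of the percepts under $P_\rho^\beta$, which is computable from the oracles. We follow the case distinction of \citep{gmn}.

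Suppose $P$ gives mass $a>0$ to a single path $\omega$ of $\mathcal T$. Fix a prefix of $\omega$ with probability below $3a/2$ and a rational number in $(a/2,a)$. From that prefix on, exactly one child of the current node has probability above this number. Following it computes $\omega$.

Otherwise, K\"onig's lemma gives $\max\{P(x):x\in\mathcal T,|x|=s\}\to0$ as $s\to\infty$. If Turing machine $i\ge1$ halts after $s_i$ steps, let $x_i$ be the first node of $\mathcal T$ of length $s_i$. The environment that prints $x_i$ and then zeros has weight $\Omega(i^{-2})$. By Lemma~\ref{lem:change}(ii), there is an integer $b$ with $P(x_i)\ge2^{-bi^2}$ for all halting $i$. Given $i$, search for a level $s$ at which every node of $\mathcal T$ has probability below $2^{-bi^2}$. If machine $i$ halts, then $s_i<s$, since otherwise a prefix of $x_i$ would contradict the choice of $s$. We can thus decide the halting problem, and with it compute the leftmost path of $\mathcal T$.

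For the last claim, take $Q=\bM$.
\end{proof}

Applied to the semimeasure $Q/(1+\gamma)$ of Lemma~\ref{lem:majorant}, the theorem also gives a model with $D_n^\pi(\xi_U\Vert\sigma)\le\log(1+\gamma)$ for all $\pi$ and $n$. Finite KL under one policy thus yields arbitrarily small KL under all policies.

\section{Implications for learned agents}
\paragraph{Rare tasks and rare branches.}
The penalties in \eqref{eq:known} measure the cost of reading a predictor where it was not trained. For an approximate universal predictor and a fixed time bound, the missing forecasts can be obtained from other histories. Repair draws all its actions from $\beta$, and a deployment history enters its queries only as an encoded argument. This is why no occupancy ratio appears. The counterexamples for singleton environment classes in \citep{suwandi} are unaffected, since those classes contain no block environments.

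\paragraph{Training data.}
The proof of Theorem~\ref{thm:repair} uses universality only to give weight to one environment $\mu_F$. Any training mixture that gives it weight $w$ suffices, with $B\ge\log(\mathrm e/w)+\eta/w$. For $w=1/2$ and $\eta\le1/4$, one can take $B=3$, and the term $2B+6$ in \eqref{eq:main} is twelve bits. One added task then protects infinitely many environments, which reweighting those environments cannot do at a uniform cost.

\paragraph{Deferral.}
Suwandi shows that close values, and even identical deferral decisions, need not preserve the probability of a harmful event in a given task. Corollary~\ref{cor:agent} preserves the actions as well, including ties and repeated overrides. Any event-avoidance guarantee of that ideal agent therefore carries over with an additive error of $2^{-r}$.

\section{Scope, limitations, and open problems}
\paragraph{Strength of the assumption.}
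Our results are reductions. They do not show that a trained network satisfies \eqref{eq:train}, and they can also be read as evidence of how demanding that assumption is. Polynomial-time samplers for $\rho$ and $\beta$ that meet \eqref{eq:largebudget} at polynomial horizons would place $\mathrm{PSPACE}$ in $\mathrm{BPP}$. The block environments are expensive to simulate, and the machine constants can be very large.

\paragraph{Horizon and running time.}
The efficient results need a training horizon polynomially longer than the deployment horizon. The repairs of Section~\ref{sec:all} have no useful time bound. Theorem~\ref{thm:repair} supplies a predictor, while exact efficient planning is proved only in polynomial space.

\paragraph{Open problems.}
First, can a predictor for a polynomial-time samplable mixture be repaired in polynomial time? Accurate average-case predictors for such mixtures exist if one-way functions do not \citep{il,hn,gno}, so a positive answer would amount to basing one-way functions on the worst-case hardness of prediction. Second, can the training horizon in Theorem~\ref{thm:repair} be made nearly linear in the deployment horizon? Third, we have not determined whether the factor $g(n)$ in Theorem~\ref{thm:semimeasure} or the gap $2^{K(k)}$ in Theorem~\ref{thm:losslower} can be removed.

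\section{Conclusion}
An average log-loss guarantee against a universal mixture implies a guarantee for each environment and each policy, once the predictor is used as a noisy encoding of good forecasts. Within any fixed computable time bound, decoding takes polynomial time and removes both the coverage coefficient and the exponential dependence on the environment's description length. The costs that remain, exponential in the complexity of the time bound and in the KL budget, are necessary for every algorithm. For bounded-space environments the exact Bayesian agent can be recovered, and for Solomonoff's prior the time bound can be dropped.

\end{document}
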